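\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fblr}{\mathcal{F}_{\mathrm{blr}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\BReg}{\mathrm{BReg}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fbar}{\bar f}

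\title{Thompson Sampling for Steep Convex Ridge Bandits:\\ The Lipschitz Constant Costs a Double Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2026) showed that Thompson sampling (TS) has Bayesian regret $\tilde O(d^{9/2}\sqrt n)$ on bounded $1$-Lipschitz convex ridge losses, monotone or not. The information-ratio bound behind this result is independent of the diameter $D$ of the action set, yet the passage to regret introduces a factor $\sqrt{\log D}$. We ask whether $D$, or equivalently the Lipschitz constant, matters to TS at all. There are three answers, each sharp up to factors polynomial in $d$ and $\log n$. For strictly increasing links the regret is bounded independently of $D$. For arbitrary convex links and any fixed selection of minimisers it is $O\big(d^4\log^4(en)\sqrt{n\log\log(D+16)}\big)$, and the double logarithm is necessary: already for $d=1$, TS can suffer regret $\Omega(\min\{n,\sqrt{n\log\log D}\})$. If ties may be broken according to the history and $d\ge3$, the worst case rises to $\min\{n,\sqrt{n\log D}\}$. The last result shows that no argument which is uniform over all tie-breaking can give the double logarithm. We obtain it from the calibration of the posterior mean, by following the minimiser of the true loss through $O(\log\log D)$ scales.
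\end{abstract}

\section{Introduction}

In Bayesian bandit convex optimisation, a convex loss $f:K\to[0,1]$ on a convex body $K\subset\R^d$ is drawn from a known prior $\xi$. A learner chooses $X_1,\dots,X_n\in K$ one at a time, and after each choice sees a Bernoulli variable $Y_t$ with mean $f(X_t)$. Thompson sampling (TS) draws a loss $f_t$ from the current posterior and takes $X_t$ to be one of its minimisers. Its Bayesian regret is
\[
\BReg_n(\TS,\xi)=\E\sum_{t=1}^n\Big(f(X_t)-\min_Kf\Big).
\]
Let $D$ be the diameter of $K$. For $1$-Lipschitz ridge losses $f(x)=\ell(\ip x\theta)$ with a convex non-decreasing link, Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS25} bounded this regret by $O(d^{5/2}\sqrt n\log^2(ndD))$. Li~\cite{Li26} allowed every convex link and obtained $O(d^{9/2}\sqrt n\log(e+nd\max\{1,D\}))$.

Both bounds involve $D$, although TS makes no use of a metric. By rescaling, $D$ stands for the product of the diameter and the Lipschitz constant, so a bound uniform in $D$ would dispose of the Lipschitz assumption. In the minimax theory that assumption is harmless, because a learner can be kept slightly away from the boundary of $K$, where alone a bounded convex function can be steep (see~\cite{Lattimore21}). TS has no such safeguard and goes wherever the sampled minimiser lies. Still, the proof in~\cite{Li26} gives reason to hope that it needs none. Neither the cardinality bound nor the information-ratio bound of that paper involves $D$. The diameter enters only in the last step, as a factor $\sqrt{\log D}$ coming from a cover of the function class. This leads to our question.
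\begin{quote}
Does the regret of Thompson sampling on convex ridge losses really grow with $D$, and if so, how fast?
\end{quote}
The answer depends on the monotonicity of the link and on how ties are broken. The table gives the worst-case regret for large $D$, up to factors polynomial in $d$ and $\log n$.
\begin{center}
\begin{tabular}{lll}
\hline
Convex links & Selection of minimisers & Worst-case regret of TS\\
\hline
strictly increasing & arbitrary & $\sqrt n$\\
arbitrary & fixed in advance & $\min\{n,\sqrt{n\log\log D}\}$\\
arbitrary, $d\ge3$ & history-dependent & $\min\{n,\sqrt{n\log D}\}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item \textbf{A doubly logarithmic regret bound (Theorem~\ref{thm:main}).} In the setting of~\cite{Li26}, TS has regret $O\big(d^4\log^4(en)\sqrt{n\log\log(D+16)}\big)$. This is our main result. It replaces $\log D$ by $\log\log D$ and lowers the exponent of $d$ from $9/2$ to $4$, at the price of further factors $\log n$.
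\item \textbf{Matching lower bounds (Theorem~\ref{thm:lower}).} The factor $\sqrt{\log\log D}$ is needed in every dimension and under every selection rule. In particular, without a Lipschitz bound the worst-case regret of TS is linear, even on an interval. For history-dependent rules and $d\ge3$ the factor becomes $\sqrt{\log D}$, which is also sufficient (Proposition~\ref{prop:hist}). Thus the two kinds of tie-breaking have different worst-case rates.
\item \textbf{A diameter-free bound for monotone links (Theorem~\ref{thm:mono}).} For strictly increasing links the regret is $O(d^{5/4}\sqrt n\log^3(en))$ for every $D$. Monotonicity is therefore needed for a guarantee that is uniform in $D$, although by~\cite{Li26} it is not needed for polynomial dependence on $d$.
\end{enumerate}

\paragraph{Related work.}
The closest work is~\cite{Li26}. We take from it the picture of two thin bands, the Boolean rounding lemma, and the idea of multiplying an affine function by the indicator of the nearer band. Both~\cite{Li26} and~\cite{BLS25} use the information ratio of Russo and Van Roy~\cite{RVR16}; the latter paper also proves $\tilde O(\sqrt n)$ regret on an interval under a Lipschitz assumption. The effect of large parameters on TS has been studied for known links: see Dong, Ma and Van Roy~\cite{DMV19} and Gouverneur et al.~\cite{GROS24} for the slope of a logistic link, and Zhu, Duchi and Van Roy~\cite{ZDV26} for diffuse Gaussian priors in linear bandits. These results do not cover unknown convex links.

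Three further tools are classical. Dawid~\cite{Dawid82} observed that a Bayesian forecaster is calibrated under its own prior. Our counting lemma combines the elliptical potential~\cite{APS11} with the partition into subsequences used for the eluder dimension~\cite{RVR13}. Indexing predictors by a small set of rounds is an idea from agnostic online learning~\cite{BPS09}.

\section{Setting and notation}\label{sec:setting}

The body $K\subset\R^d$ is compact and convex, has non-empty interior, contains $0$ and has diameter at most $D$. As in~\cite{Li26}, $\Fblr$ denotes the $1$-Lipschitz functions $g:K\to[0,1]$ of the form $g(x)=\ell(\ip x\theta)$ with $\ell$ convex. We take $\norm\theta=1$ and write $g^\star=\min_Kg$. The link is $1$-Lipschitz on the interval $\{\ip x\theta:x\in K\}$~\cite[Lemma~4.1]{Li26}. Except when discussing monotone links, we continue it with slope $-1$ to the left of this interval and slope $+1$ to the right. It is then convex and $1$-Lipschitz on $\R$, has minimum $g^\star$, and tends to infinity in both directions.

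\paragraph{Priors and selection rules.}
A prior is a probability measure on a measurable space $\Omega$ of \emph{hypotheses}. Each $g\in\Omega$ carries a loss in $\Fblr$, also written $g$, and point evaluations are measurable. Different hypotheses may carry the same loss. A \emph{selection rule} specifies a minimiser $x_{g,t}$ of $g$ as a measurable function of $g$ and $(X_1,Y_1,\dots,X_{t-1},Y_{t-1})$. The rule is \emph{fixed} if $x_{g,t}=x_g$ depends on $g$ alone.

\paragraph{Thompson sampling.}
Let $\cH_t=\sigma(f_1,Y_1,\dots,f_{t-1},Y_{t-1})$ be the history before round $t$, let $\xi_t$ be the law of $f$ given $\cH_t$, and let $\fbar_t=\int g\,d\xi_t(g)$. TS draws $f_t\sim\xi_t$ with fresh randomness and plays $X_t=x_{f_t,t}$. Given $\cH_t$, the hypotheses $f$ and $f_t$ are thus independent and identically distributed. We put
\[
\mu_t=\fbar_t(X_t)=\E[Y_t\mid\cH_t,f_t],\qquad\text{so that}\qquad\BReg_n(\TS,\xi)=\E\sum_{t=1}^n(\mu_t-f_t^\star).
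\]

\paragraph{Two probabilistic lemmas.}
Both are proved in Appendix~\ref{app:a}.

\begin{lemma}[Finite priors suffice]\label{lem:finite}
Fix $K$, $\Omega$, $n$ and a selection rule. An upper bound on $\BReg_n(\TS,\xi)$ that holds for all finitely supported priors holds for all priors.
\end{lemma}

From now on $\Omega$ is finite. There are then finitely many histories, so arbitrary choices made as a function of the history are measurable. A \emph{test} is a sequence $\phi_1,\dots,\phi_n\in[-1,1]$ in which $\phi_t$ is determined by $(\cH_t,f_t)$.

\begin{lemma}[Calibration]\label{lem:cal}
For every test and all $\nu,u>0$, with probability at least $1-2e^{-u}$,
\[
\sum_{t\le T}\phi_t\big(\mu_t-f(X_t)\big)\le\nu\sum_{t\le T}\phi_t^2+\frac u{2\nu}\qquad\text{for all }T\le n.
\]
\end{lemma}

\paragraph{Notation.}
We write $h=d+1$, $R=2h^2$ and $[y]=\max\{-1,\min\{1,y\}\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\log$ is the natural logarithm.

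\section{Main results}\label{sec:results}

\begin{theorem}[Fixed selection rules]\label{thm:main}
For every prior, every fixed selection rule and every $n\ge1$,
\[
\BReg_n(\TS,\xi)\le C(d+1)^4\log^4(en)\sqrt{n\log\log(D+16)}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $D_0$ such that the following hold for all $D\ge D_0$ and $n\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $d\ge1$ there are a body of diameter at most $D$ and a prior such that, under every selection rule,
\[
\BReg_n(\TS,\xi)\ge c\min\{n,\sqrt{n\log\log D}\}.
\]
\item For every $d\ge3$ there are a body of diameter at most $D$, a prior and a history-dependent selection rule such that
\[
\BReg_n(\TS,\xi)\ge c\min\{n,\sqrt{n\log D}\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Monotone links]\label{thm:mono}
Suppose that every hypothesis has the form $g=\ell_g(\ip\cdot{\theta_g})$ with $\ell_g$ convex and non-decreasing, and that $x_{g,t}$ always minimises $\ip\cdot{\theta_g}$ over $K$. (For strictly increasing links every selection rule has this property.) Then, for all $D$ and $n\ge1$,
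\[
\BReg_n(\TS,\xi)\le C(d+1)^{5/4}\sqrt n\log^3(en).
\]
\end{theorem}

\begin{proposition}[History-dependent selection rules]\label{prop:hist}
For every prior, every selection rule and every $n\ge1$,
\[
\BReg_n(\TS,\xi)\le C(d+1)^{9/2}\sqrt{n\log(en)\log(e+nD)}.
\]
\end{proposition}

Proposition~\ref{prop:hist} is a small modification of the argument of~\cite{Li26}. We prove it in Appendix~\ref{app:b} to show that Theorem~\ref{thm:lower}(ii) is sharp. The lower bound in the first row of the table is the usual two-point bound for linear losses. Since the regret never exceeds $n$, the proofs of all upper bounds assume $n\ge\max\{100,h^2\}$.

\subsection{Proof overview}

The proof of Theorem~\ref{thm:main} treats one dyadic value $\eps$ of the gap $\mu_t-f_t^\star$ at a time. It has four steps.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item \emph{Linearisation (Section~\ref{sec:structure}).} A ridge loss is close to a given value only on two thin bands. The band nearer to the minimiser carries the steep side of the link. By Li's rounding lemma, the masked coordinates that describe this side span a space of dimension at most $R$. Their values can be as large as $1+nD$.
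\item \emph{Counting at any scale (Section~\ref{sec:count}).} Calibration gives shrinking confidence sets. For every $A\ge n^8$, it takes only $\tilde O(R^2/\eps^2)$ relevant rounds to bring the plausible values of a masked coordinate from $A^6$ down to $A$. The count does not depend on $A$, because the tests are indexed by $O(R)$ rounds and no parameter is discretised.
\item \emph{Levels (Section~\ref{sec:levels}).} We assign to each action a level, by comparing its largest plausible masked coordinate with the numbers $A_k=n^{8\cdot2^k}$. There are $O(\log\log D)$ levels, and the level of an action never increases.
\item \emph{Pairing (Section~\ref{sec:proofmain}).} Actions enter a level at different times, so Step~2 would have to be restarted many times. Since $f$ and $f_t$ are exchangeable, it suffices to pay for the restarts associated with the single action $x_f$. This action changes level $O(\log\log D)$ times. Here it is essential that the selection rule is fixed.
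\end{enumerate}

\section{Structure of level sets}\label{sec:structure}

Fix $\eps\in[1/n,1/4]$. A hypothesis $g$ is \emph{eligible} at $v\in[0,1]$ if $g^\star\le v-\eps$.

\begin{definition}[Probes]\label{def:probe}
A real function $q$ on a set $S\subseteq K$ is a \emph{probe} for $(g,v)$ if
\[
[q(x)]\,\big(v-g(x)\big)\ge\frac\eps2\,[q(x)]^2\qquad\text{for all }x\in S.
\]
\end{definition}

A probe certifies on which side of $v$ the loss lies, and by what margin. Suppose the selection rule is fixed and $g=\ell(\ip\cdot\theta)$ is eligible at $v$. Let $a<b$ be the two solutions of $\ell=v$, and put
\[
p_{g,v}(x)=\frac{\ip x\theta-a}{b-a},\qquad\lambda=p_{g,v}(x_g).
\]
After reversing $\theta$ if necessary, $0<\lambda\le1/2$. Define
\[
q_{g,v}=p_{g,v}(1-p_{g,v}),\qquad M_{g,v}=\mathbf 1\{p_{g,v}\le1/2\}\,\frac{p_{g,v}}\lambda.
\]
We call $M_{g,v}$ the \emph{masked coordinate}. A point $x$ is \emph{regular} for $(g,v)$ if $\dist(p_{g,v}(x),\{0,1\})\le1/(4h)$, that is, if it lies in one of two thin bands.

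\begin{lemma}[Two probes]\label{lem:probes}
Let $g$ be eligible at $v$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Both $q_{g,v}$ and $M_{g,v}$ are probes for $(g,v)$ on $K$.
\item On $K$ we have $|q_{g,v}|\le n(n+1)$ and $-n\le M_{g,v}\le1+nD$. Moreover $M_{g,v}(x_g)=1$.
\item If $x$ is not regular for $(g,v)$ and $v\le v'\le\min\{1,v+\eps/(8h)\}$, then $|q_{g,v'}(x)|\ge1/(18h)$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:a}, compares the link with its two secants through the minimiser. The upper bound on $M_{g,v}$ is the only place where the proof of Theorem~\ref{thm:main} uses $D$.

\begin{lemma}[Masked coordinates have low rank; after~\cite{Li26}]\label{lem:mask}
Let $\cG$ be a set of hypotheses eligible at $v$, and let every point of $S\subseteq K$ be regular for $(g,v)$ for all $g\in\cG$. Then the functions $M_{g,v}|_S$, $g\in\cG$, span a space of dimension at most $R$.
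\end{lemma}
\begin{proof}
By~\cite[Lemma~5.3]{Li26}, a $0$-$1$ matrix whose entries differ by at most $1/(4r)$ from those of a real matrix of rank at most $r$ has rank at most $2r-1$. On $S$ the indicator $\mathbf 1\{p_{g,v}\le1/2\}$ is within $1/(4h)$ of the affine function $1-p_{g,v}$. Applying the cited lemma to all finite subsets of $S$ shows that these indicators span a space of dimension at most $2h-1$. Their products with affine functions span a space of dimension at most $h(2h-1)\le R$.
\end{proof}

\section{The counting bounds}\label{sec:count}

\subsection{A linear-algebra tool}

\begin{lemma}[Nearly triangular matrices]\label{lem:tri}
Let $W$ be a real $N\times N$ matrix of rank at most $r$. Suppose that $|W_{ij}|\le Q$ for all $i,j$, and that $|W_{ii}|\ge\Lambda\ge2$ and $\sum_{j<i}[W_{ij}]^2\le B$ for all $i$. Then
\[
N\le(B+1)\,r\,\frac{\log(1+N^2Q^2)}{\log\Lambda}.
\]
\end{lemma}

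The proof is in Appendix~\ref{app:a}. The ratio of logarithms is bounded when $NQ$ is at most a fixed power of $\Lambda$, however large $\Lambda$ may be.

\subsection{Confidence sets}

We construct sets $\Omega=\cC_1\supseteq\cC_2\supseteq\cdots$, with $\cC_t$ determined by $\cH_t$, from a finite list of \emph{audits}. They serve only the analysis and do not affect TS. In round $t$ each audit decides, as a function of $(\cH_t,f_t)$, whether to \emph{mark} the round. The decision may use $\cC_1,\dots,\cC_t$. In a marked round the audit charges penalties to some hypotheses, and it \emph{rejects} those whose accumulated penalty exceeds its budget. The set $\cC_{t+1}$ consists of the members of $\cC_t$ that no audit rejects in round $t$. An audit \emph{errs} if it rejects $f$ in a round $t$ with $f\in\cC_t$. If no audit errs, then $f\in\cC_t$ for all $t$.

The next two lemmas supply penalties and budgets for two kinds of audit. Each holds whatever the other audits do. In both, $s$ is a deterministic starting time, only rounds $t\ge s$ are marked, and the bound on the number of marked rounds holds surely.

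\begin{lemma}[Audit at a bounded scale]\label{lem:bounded}
Let $r\ge1$, $\eta\in[n^{-2},1]$, $v\in[0,1]$ and $0\le\gamma\le\eta/(50\sqrt{r\log n})$. Let $\cG\subseteq\Omega$, $S\subseteq K$ and functions $q_g:S\to[-n^8,n^8]$, $g\in\cG$, be determined by $\cH_s$. Suppose that $q_g$ is a probe for $(g,v)$ and that the $q_g$ span a space of dimension at most $r$. Suppose also that in every marked round
\[
X_t\in S,\qquad|\mu_t-v|\le\gamma\eps,\qquad|q_g(X_t)|\ge\eta\ \text{ for some }g\in\cG\cap\cC_t.
\]
Then, for suitable penalties and budget, the audit errs with probability at most $n^{-10}$ and marks at most $Cr^2\log^2n/(\eta\eps)^2$ rounds.
\end{lemma}
\begin{proof}
Put $u=r\log(1+2n^9)+11\log n$. Charge $[q_g(X_t)]^2$ to each $g\in\cG$. The budget after $N$ marked rounds is $8\gamma^2N+48u/\eps^2$.

\emph{Error probability.} By the volume bound, $\{q_g:g\in\cG\}$ has a $1/n$-net of size at most $(1+2n^9)^r$ in the uniform norm on $S$. Choose and enumerate one at time $s$. Each element $\hat q$ defines a test, equal to $[\hat q(X_t)]$ in marked rounds and to $0$ otherwise. With probability at least $1-n^{-10}$, all these tests satisfy Lemma~\ref{lem:cal} with $\nu=\eps/8$. Suppose that they do and that $f\in\cG$. Take $\hat q$ within $1/n$ of $q_f$, and write $y_t=[q_f(X_t)]$. In a marked round $\phi_t^2\le y_t^2+2/n$ and
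\[
\phi_t\big(\mu_t-f(X_t)\big)\ge\frac\eps2y_t^2-\gamma\eps|y_t|-\frac1n\ge\frac\eps4y_t^2-\gamma^2\eps-\frac1n.
\]
Summing over the first $N$ marked rounds gives $\frac\eps8\sum y_t^2\le\gamma^2\eps N+2+4u/\eps$. Hence $f$ stays within the budget.

\emph{Number of marked rounds.} Let $N$ be their total number. For each marked $t$ choose $g_t\in\cG\cap\cC_t$ with $|q_{g_t}(X_t)|\ge\eta$. Consider the matrix $W_{ti}=2q_{g_t}(X_i)/\eta$, indexed by marked rounds. Since $g_t$ was not rejected before round $t$, Lemma~\ref{lem:tri} applies with $\Lambda=2$, $Q=2n^{10}$ and $B=4(8\gamma^2N+48u/\eps^2)/\eta^2$. It gives
\[
N\le34\,r\log n\,\Big(1+\frac{32\gamma^2N}{\eta^2}+\frac{192u}{\eta^2\eps^2}\Big).
\]
By the assumption on $\gamma$, the coefficient of $N$ on the right is at most $1/2$. The claim follows.
\end{proof}

Applying this argument to the masked coordinates would cost a power of $\log D$. The following lemma avoids that cost.

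\begin{lemma}[Audit at an arbitrary scale]\label{lem:scale}
Let $r\ge1$ and $A\ge n^8$. Let $\cG\subseteq\Omega$ and vectors $U_g\in\R^r$, $g\in\cG$, be determined by $\cH_s$. Suppose that each marked round comes with a vector $z_t\in\R^r$, determined by $(\cH_t,f_t)$, such that
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item $|\ip{U_g}{z_t}|\le A^6$ for all $g\in\cG$;
\item $|\ip{U_g}{z_t}|\ge A-1$ for some $g\in\cG\cap\cC_t$;
\item if $g\in\cG\cap\cC_t$ and $|\ip{U_g}{z_t}|>n+1$, then $g(X_t)\le\mu_t-\eps/2$.
\end{enumerate}
Then, for suitable penalties and budget, the audit errs with probability at most $n^{-10}$ and marks at most $Cr^2\log n/\eps^2$ rounds.
\end{lemma}
\begin{proof}
Put $u=96r\log(n+1)+11\log n$. Charge $1$ to each $g\in\cG$ with $|\ip{U_g}{z_t}|>\sqrt A$. The budget is $14u/\eps^2$.

\emph{The tests.} For $I\subseteq\{1,\dots,n\}$ let $\phi^I_t=1$ if $t$ is marked and some $g\in\cG$ satisfies
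\begin{equation}\label{eq:test}
|\ip{U_g}{z_t}|>\sqrt A\qquad\text{and}\qquad|\ip{U_g}{z_i}|\le n+1\ \text{ for all marked }i\in I\text{ with }i<t.
\end{equation}
Otherwise let $\phi_t^I=0$. There are at most $(n+1)^{96r}$ sets with $|I|\le96r$. With probability at least $1-n^{-10}$, all the corresponding tests satisfy Lemma~\ref{lem:cal} with $\nu=\eps/4$. Suppose that they do and that $f\in\cG$.

\emph{Error probability.} Build a set $I$ by going through the rounds in order, and including $t$ exactly when $\phi_t^I=1$ and $|\ip{U_f}{z_t}|\le n+1$. This is well defined because $\phi_t^I$ depends only on the elements of $I$ below $t$. For $t\in I$ choose $g_t$ satisfying~\eqref{eq:test}. The matrix $(\ip{U_{g_t}}{z_i}/n^2)_{t,i\in I}$ satisfies Lemma~\ref{lem:tri} with $B=1$, $\Lambda=A^{1/4}$ and $Q=A^6/n^2$. Hence $|I|\le96r$, so $\phi^I$ is one of our tests.

Let $f\in\cC_T$ and $\Phi=\sum_{t\le T}\phi_t^I$. Whenever $f$ is charged, it satisfies~\eqref{eq:test} itself, so its penalty after round $T$ is at most $\Phi$. If $t\le T$, $\phi_t^I=1$ and $t\notin I$, then (c) gives $\mu_t-f(X_t)\ge\eps/2$. Calibration therefore yields
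\[
\frac\eps2(\Phi-|I|)-|I|\le\frac\eps4\Phi+\frac{2u}\eps.
\]
Since $|I|\le u$, we obtain $\Phi\le14u/\eps^2$. Thus $f$ is not rejected in round $T$.

\emph{Number of marked rounds.} For each marked $t$, now choose $g_t$ as in (b), and let $W_{ti}=\ip{U_{g_t}}{z_i}/\sqrt{nA}$. As $g_t\in\cC_t$, all but at most $14u/\eps^2$ of the entries with $i<t$ satisfy $W_{ti}^2\le1/n$. Lemma~\ref{lem:tri} applies with $B=14u/\eps^2+1$, $\Lambda=A^{1/4}$ and $Q=A^6/\sqrt{nA}$. It bounds the number of marked rounds by $48r(14u/\eps^2+2)$.
\end{proof}

\section{From the counting bounds to regret}\label{sec:regret}

\subsection{Reduction to pairs}

This subsection applies to every selection rule. For each $\eps\in[1/n,1/4]$ that is a power of two, we will construct confidence sets $\cC_t$ with $\PP(f\notin\cC_t)\le1/n$ for all $t$. Call $\fbar_t(x_{g,t})$ the \emph{forecast} of $g$ in round $t$, so that $\mu_t$ is the forecast of $f_t$. Call $g$ \emph{active} if $g\in\cC_t$ and
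\[
2\eps<\fbar_t(x_{g,t})-g^\star\le4\eps.
\]
Let $w_t(\eps)$ be the $\xi_t$-measure of the active hypotheses. The intervals $(2\eps,4\eps]$ cover $[4/n,1]$, and $\PP(f_t\notin\cC_t)=\PP(f\notin\cC_t)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:regret}
\BReg_n(\TS,\xi)\le4+\sum_\eps4\eps\Big(1+\E\sum_tw_t(\eps)\Big)\le6+4\sum_\eps\eps\Big(n\,\E\sum_tw_t(\eps)^2\Big)^{1/2}.
\end{equation}
Here $w_t(\eps)^2$ is the conditional probability that $f$ and $f_t$ are both active.

Fix $\eps$ and an integer $m\ge1$, and put $\delta=\eps/m$ and $\cV=\delta\Z\cap[0,1]$. The \emph{cell} of $v\in\cV$ is $[v,v+\delta)$. If $g$ is active and its forecast lies in this cell, then
\begin{equation}\label{eq:cell}
g^\star+\eps<v\le g^\star+4\eps.
\end{equation}
In particular $g$ is eligible at $v$.

\begin{lemma}[Active pairs have close forecasts]\label{lem:pairs}
Let $\cA_t$ be a set of active hypotheses determined by $\cH_t$, and let $\cA_{t,v}$ consist of its members with forecast in the cell of $v$. Then
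\begin{align}
\E\sum_t\xi_t(\cA_t)^2&\le\frac{C\log n}{\eps^2}+\E\,\#\{t:f_t\in\cA_t,\ |\mu_t-f^\star|\le9\eps\},\label{eq:p1}\\
\E\sum_t\xi_t(\cA_t)^2&\le\frac{C\log n}{\eps^2}+11m\,\E\sum_t\sum_{v\in\cV}\xi_t(\cA_{t,v})^2.\label{eq:p2}
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cal}, with $\nu=\eps/4$ and $u=3\log n$, to the tests $-\mathbf 1\{\mu_t\le y\}$ for $y\in(\eps/2)\Z\cap[0,1]$. They all satisfy it with probability at least $1-1/n$. If $f^\star\ge\eps$, one such $y$ lies in $[f^\star-\eps,f^\star-\eps/2]$, and its test shows that $\mu_t\le y$ in at most $8u/\eps^2$ rounds. The expected number of rounds with $\mu_t\le f^\star-\eps$ is therefore at most $C\log n/\eps^2$.

The left side of both claims is the expected number of rounds with $f,f_t\in\cA_t$. If, in such a round, the forecast of $f$ exceeds that of $f_t$ by at least $5\eps$, then $\mu_t\le f^\star-\eps$. By exchangeability, the rounds in which the two forecasts differ by at least $5\eps$ contribute at most $C\log n/\eps^2$ in all.

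In the remaining rounds $|\mu_t-f^\star|\le9\eps$, which proves~\eqref{eq:p1}. In those rounds the two cells are also at most $5m$ steps apart. So~\eqref{eq:p2} follows from $2\xi_t(\cA_{t,v})\xi_t(\cA_{t,v'})\le\xi_t(\cA_{t,v})^2+\xi_t(\cA_{t,v'})^2$.
\end{proof}

\subsection{Levels}\label{sec:levels}

Suppose now that the selection rule is fixed, and take $m=\lceil50\sqrt{R\log n}\rceil$, so that $8h\le m\le n^2$. Put $A_k=n^{8\cdot2^k}$, and let $L$ be the least positive integer with $A_L\ge1+nD$. Then
\[
A_k=A_{k-1}^2,\qquad L\le3\log\log(D+16).
\]
We may assume $L\le3n$, since otherwise Theorem~\ref{thm:main} is trivial.

For $v\in\cV$ let $\cC_t^v$ be the set of members of $\cC_t$ eligible at $v$. Let $S_t^v$ be the set of points of $K$ that are regular for $(g,v)$ for every $g\in\cC_t^v$. The \emph{level} of $x$ is
\[
k_t^v(x)=\begin{cases}\min\{k\ge0:|M_{g,v}(x)|\le A_k\text{ for all }g\in\cC_t^v\}&\text{if }x\in S_t^v,\\ \infty&\text{otherwise.}\end{cases}
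\]
By Lemma~\ref{lem:probes}(ii) it belongs to $\{0,\dots,L,\infty\}$. It is non-increasing in $t$, because the sets $\cC_t^v$ shrink.

Treating the levels separately would give a factor $L$ in the regret. To obtain $\sqrt L$ we sort them into $O(R)$ groups, within which an action of higher level can be used at any lower level.

Fix $v$ and a time $s$. Use Lemma~\ref{lem:mask} to choose a basis, of size $r\le R$, for the span of the functions $M_{g,v}|_{S_s^v}$, $g\in\cC_s^v$. This gives a factorisation
\[
M_{g,v}(x)=\ip{U_g}{Z_x}\qquad(g\in\cC_s^v,\ x\in S_s^v),
\]
in which the $U_g$ span $\R^r$. For $t\ge s$ define the seminorm $\norm z_t=\max_{g\in\cC_t^v}|\ip{U_g}z|$, with $\max\emptyset=0$. John's theorem, applied modulo its kernel, gives a Euclidean seminorm with
\[
\norm z_t\le|z|_t\le\sqrt R\,\norm z_t.
\]
Since $|\cdot|_s$ is a norm, for each $t\ge s$ there are coordinates in which
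\[
|z|_s^2=\sum_iz(i)^2,\qquad|z|_t^2=\sum_i\sigma_i^2z(i)^2,\qquad\sigma_i\ge0.
\]
The \emph{index} of a level $k\in\{1,\dots,L\}$ is
\[
\iota_{s,t}^v(k)=\#\{i:\sigma_i\ge A_k^{-2}\}\in\{0,\dots,R\}.
\]
We also put $\iota_{s,t}^v(0)=-1$. All these objects are determined by $\cH_t$.

\begin{lemma}[Moving between levels of equal index]\label{lem:index}
Let $1\le j\le k\le L$. Suppose that $k_s^v(x)=k_t^v(x)=k$ and $\iota_{s,t}^v(j)=\iota_{s,t}^v(k)$, and put $A=A_{j-1}$. Then there is $z\in\R^r$ with $\norm z_s\le A^6$ and $\norm z_t\ge A-1$, such that every $g\in\cC_t^v$ with $|\ip{U_g}z|>n+1$ satisfies $g(x)\le v-\eps/2$.
\end{lemma}
\begin{proof}
The assumption on the level of $x$ gives $\norm{Z_x}_s\le A_k$ and $\norm{Z_x}_t>A_{k-1}\ge A$. Let $y=\tau Z_x$ with $\tau=A/\norm{Z_x}_t<1$. Since the two indices agree, each $\sigma_i$ is either at least $A_j^{-2}$ or less than $A_k^{-2}$. Let $z$ agree with $y$ on the coordinates of the first kind and vanish on the others. Then
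\[
\norm{y-z}_t\le A_k^{-2}|y|_s\le\frac{\sqrt R}{A_k}\le1,\qquad
\norm z_s\le A_j^2|y|_t\le A^4\sqrt R\,A\le A^6.
\]
In particular $\norm z_t\ge\norm y_t-1=A-1$. If $g\in\cC_t^v$ and $|\ip{U_g}z|>n+1$, then $|M_{g,v}(x)|\ge|\ip{U_g}y|>n$. Lemma~\ref{lem:probes}(ii) forces $M_{g,v}(x)>n$, and the probe inequality gives $v-g(x)\ge\eps/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\paragraph{The audits.}
For each $v\in\cV$ we run three families of audits. The levels and indices used in round $t$ depend only on $\cC_1,\dots,\cC_t$, so the construction proceeds by induction on $t$.
\begin{enumerate}[label=(\Roman*),leftmargin=2.5em]
\item Split the cell of $v$ into $18h$ intervals $[v',v'+\delta')$ of length $\delta'=\delta/(18h)$, keeping those with $v'\le1$. The audit of such an interval marks round $t$ if $\mu_t\in[v',v'+\delta')$ and $k_t^v(X_t)=\infty$. We use Lemma~\ref{lem:bounded} at the value $v'$, with $s=1$, $S=K$ and the probes $q_{g,v'}$ of the hypotheses eligible at $v$. These are quadratic polynomials, so we may take $r=R$. By Lemma~\ref{lem:probes}(iii) we may take $\eta=1/(18h)$ and $\gamma=\eta/m$. The audit marks at most $Ch^6\log^2n/\eps^2$ rounds.
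\item For $s\le n$, the audit $(v,s,0)$ marks round $t\ge s$ if $\mu_t$ lies in the cell of $v$, $k_s^v(X_t)=0$ and $f_t\in\cC_t^v$. We use Lemma~\ref{lem:bounded} with $\cG=\cC_s^v$, $S=\{x:k_s^v(x)=0\}$, the probes $M_{g,v}$, and $r=R$, $\eta=1$, $\gamma=1/m$. Its last condition holds because $M_{f_t,v}(X_t)=1$.
\item For $s\le n$ and $1\le j\le L$, the audit $(v,s,j)$ marks round $t\ge s$ if $\mu_t$ lies in the cell of $v$ and $x=X_t$ satisfies the assumptions of Lemma~\ref{lem:index} for some $k\ge j$. Since $\mu_t\ge v$, that lemma supplies a vector $z_t$ satisfying (a)--(c) of Lemma~\ref{lem:scale}, with $\cG=\cC_s^v$ and $A=A_{j-1}$. We pad all vectors with zeros to dimension $R$.
\end{enumerate}
Each audit $(v,s,j)$ with $0\le j\le L$ marks at most $CR^2\log^2n/\eps^2$ rounds. There are at most $(nm+1)(18h+n(L+1))\le2n^6$ audits, so $\PP(f\notin\cC_t)\le1/n$ as required.

The level of an active hypothesis $g$ in round $t$ means $k_t^v(x_g)$, where $v$ is the cell of its forecast. Write $w_t(\eps)=w_t^\infty+w_t^{\mathrm{fin}}$, according to whether this level is infinite or finite.

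\paragraph{Infinite level.}
Apply~\eqref{eq:p1} to the active hypotheses of infinite level. Every round counted on its right side is marked by an audit of family~(I) whose interval meets $[f^\star-9\eps,f^\star+9\eps]$. There are at most $Chm$ such intervals. Hence
\begin{equation}\label{eq:inf}
\E\sum_t(w_t^\infty)^2\le\frac{Ch^8\log^3n}{\eps^2}.
\end{equation}

\paragraph{Finite levels.}
Let $g$ be active in round $t$, with cell $v$ and finite level $k$. Let $T\le t$ be the first time at which $k_T^v(x_g)=k$. The \emph{anchor} of $g$ is the unique integer $s\in[T,t]$ divisible by the largest power of two. Since levels are monotone, $k_s^v(x_g)=k$. If that power of two is $2^i$, then $s\pm2^i\notin[T,t]$, and so
\begin{equation}\label{eq:anchor}
s=2^i\lfloor t/2^i\rfloor=2^i\lceil T/2^i\rceil.
\end{equation}
Thus there are at most $1+\log_2n$ possible anchors for a given $t$, and at most $1+\log_2n$ for a given $T$.

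The \emph{type} of $g$ is the triple $(v,s,\iota_{s,t}^v(k))$. It is determined by $g$ and $\cH_t$. In round $t$ each cell contains at most $(R+2)(1+\log_2n)$ types. Call the round \emph{matched} if $f$ and $f_t$ are active, have finite levels and the same type, and the level of $f$ is at most that of $f_t$. Cauchy--Schwarz over the types in each cell, followed by exchangeability of $f$ and $f_t$, turns~\eqref{eq:p2} into
\begin{equation}\label{eq:matched}
\E\sum_t(w_t^{\mathrm{fin}})^2\le\frac{C\log n}{\eps^2}+CmR\log n\;\E\,\#\{\text{matched rounds}\}.
\end{equation}

Consider a matched round in which $f$ has cell $v$, anchor $s$ and level $j$. The action $X_t=x_{f_t}$ has the same level $k\ge j$ at times $s$ and $t$, and $k$ has the same index as $j$. If $j=0$, this forces $k=0$. In either case the round is marked by the audit $(v,s,j)$.

It remains to count the triples $(v,s,j)$ that $f$ can have during one run. By~\eqref{eq:cell} there are at most $3m+1$ choices of $v$, and there are $L+1$ choices of $j$. The point $x_f$ does not change with time, so $v$ and $j$ determine the entry time $T$. By~\eqref{eq:anchor} this leaves at most $1+\log_2n$ choices of $s$. The number of matched rounds is therefore at most
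\[
CmL\log n\cdot\frac{R^2\log^2n}{\eps^2}.
\]
Substituting in~\eqref{eq:matched} gives
\begin{equation}\label{eq:fin}
\E\sum_t(w_t^{\mathrm{fin}})^2\le\frac{Cm^2R^3L\log^4n}{\eps^2}\le\frac{Ch^8L\log^5n}{\eps^2}.
\end{equation}

\paragraph{Conclusion.}
By~\eqref{eq:inf} and~\eqref{eq:fin}, $\E\sum_tw_t(\eps)^2\le Ch^8L\log^5n/\eps^2$. There are at most $\log_2n$ values of $\eps$ in~\eqref{eq:regret}. Hence $\BReg_n(\TS,\xi)\le Ch^4\sqrt{nL}\log^{7/2}n$, and $L\le3\log\log(D+16)$. \qed

\subsection{Proof of Theorem~\ref{thm:mono}}

For monotone links there is a bounded affine probe, so no levels are needed. Take $m=\lceil50\sqrt{h\log n}\rceil$. Let $g$ be eligible at $v\in\cV$. Let $a$ be the left endpoint of $\{\ip x{\theta_g}:x\in K\}$, and let $b$ be the largest point of this interval at which $\ell_g\le v$. Since $\ell_g(a)=g^\star\le v-\eps$, we have $b>a$. Put
\[
q_g(x)=\frac{b-\ip x{\theta_g}}{b-a}.
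\]
If $q_g(x)\ge0$, convexity gives $v-g(x)\ge\eps q_g(x)$. If $q_g(x)<0$, then $\ell_g(b)=v$, and convexity gives $g(x)-v\ge\eps|q_g(x)|$. Thus $q_g$ is a probe for $(g,v)$ and $|q_g|\le1/\eps\le n$. By assumption $q_g(x_{g,t})=1$ in every round.

For each $v$ run one audit, which marks round $t$ if $f_t$ is active and $\mu_t$ lies in the cell of $v$. Lemma~\ref{lem:bounded} applies with $s=1$, $S=K$, $r=h$, $\eta=1$ and $\gamma=1/m$. So $\PP(f\notin\cC_t)\le1/n$, and each audit marks at most $Ch^2\log^2n/\eps^2$ rounds. At most $Cm$ cells meet $[f^\star-9\eps,f^\star+9\eps]$. By~\eqref{eq:p1},
\[
\E\sum_tw_t(\eps)^2\le\frac{Ch^{5/2}\log^{5/2}n}{\eps^2},
\]
and~\eqref{eq:regret} completes the proof. \qed

\section{The lower-bound families}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} use the uniform prior on losses $g_1,\dots,g_N$ with values in $[1/2,1/2+\eps]$ and minimum $1/2$, where
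\[
N\ge256,\qquad\eps=\frac1{12}\min\Big\{1,\sqrt{\frac{\log N}n}\Big\}.
\]
Write $f=g_J$ and $f_t=g_{J_t}$. Two Bernoulli laws with means in this range have relative entropy at most $6\eps^2$. By the chain rule, the mutual information between $J$ and $\cH_t$ is at most $6n\eps^2$. Fano's inequality gives, for every selection rule and every $t\le n$,
\begin{equation}\label{eq:fano}
\PP(J_t=J)\le\frac{6n\eps^2+\log2}{\log N}\le\frac1{24}+\frac18=\frac16.
\end{equation}
In each part we show that every round has expected regret at least $c\eps$. The regret is then at least $c\min\{n,\sqrt{n\log N}\}$. The two families differ in how large $N$ can be.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $K$ be the product of $[0,D/2]$ and the unit ball of $\R^{d-1}$, and let $N=\lfloor\log_2(D/2)\rfloor$. Put
\[
g_j(x)=\frac12+\eps\max\Big\{1-\frac{x_1}{2^j},\ \frac{x_1-2^j}D\Big\},\qquad1\le j\le N.
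\]
This function belongs to $\Fblr$, has the required range, and is minimised exactly where $x_1=2^j$. If $J_t<J$, then $f(X_t)-f^\star\ge\eps/2$, whichever minimiser is selected. Exchangeability and~\eqref{eq:fano} give $\PP(J_t<J)\ge5/12$. Finally, $\log N\ge\frac12\log\log D$ for large $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $N=\lfloor\sqrt{D/2}\rfloor$ and $a_j=j/N$. For $d=3$ take
\[
K=\conv\big(\{0\}\cup\{N^2(1,a,a^2):0\le a\le1\}\big).
\]
For $d>3$ take the product of this body with a unit ball, and ignore the new coordinates. In both cases the diameter is at most $\sqrt{3N^4+4}\le D$. The linear function $V_j(x)=a_j^2x_1-2a_jx_2+x_3$ satisfies $V_j(1,a,a^2)=(a-a_j)^2$, so $0\le V_j\le N^2$ on $K$. Put
\[
g_j(x)=\frac12+\eps\max\Big\{1-V_j(x),\ \frac{V_j(x)-1}{N^2}\Big\}.
\]
This is a convex ridge function with the required range and with Lipschitz constant at most $\sqrt6\,\eps\le1$. It is minimised where $V_j=1$. For $l\ne i$ the point
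\[
x^{il}=\frac{(1,a_l,a_l^2)}{(a_l-a_i)^2}\in K\qquad\text{satisfies}\qquad V_j(x^{il})=\frac{(a_l-a_j)^2}{(a_l-a_i)^2}.
\]
In particular it minimises $g_i$. Our selection rule chooses, among the points $x^{il}$ with $l\ne i$, one with the largest value of $\fbar_t$.

Let $J'_t$ be the index of a further independent posterior draw. The selected point has at least the posterior mean loss of $x^{J_tJ'_t}$ whenever $J'_t\ne J_t$. Since regret is non-negative, the expected regret in round $t$ is at least
\[
\E\Big[\mathbf 1\{J'_t\ne J_t\}\Big(g_J(x^{J_tJ'_t})-\frac12\Big)\Big].
\]
The triple $(J,J_t,J'_t)$ is exchangeable, and by~\eqref{eq:fano} its entries are distinct with probability at least $1/2$. Any three distinct indices can be named $j,i,l$ so that $|a_l-a_j|\le\frac12|a_l-a_i|$: take $j$ to be the middle one and $l$ a nearest neighbour of it among the three. For this naming $g_j(x^{il})\ge1/2+3\eps/4$. The last display is therefore at least $\frac12\cdot\frac16\cdot\frac{3\eps}4=\eps/16$. Finally, $\log N\ge\frac13\log D$ for large $D$.
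\end{proof}

If the second term in either maximum is replaced by $0$, the links become monotone with a flat part. The points selected above are still minimisers and incur the same lower bounds. The condition on the selection in Theorem~\ref{thm:mono} therefore cannot be dropped.

\section{Discussion}\label{sec:discussion}

The Lipschitz assumption is needed by Thompson sampling itself. A non-monotone link can place its minimiser at any of about $\log D$ scales of distance from the boundary, and TS has to search among them. Theorem~\ref{thm:main} shows that, under a fixed selection rule, higher dimensions do not worsen the order of growth in $D$. A history-dependent rule can move along the minimising section as the posterior sharpens, and so keep the regret high while about $\log D$ bits of the direction are being learned.

Our bounds match only up to factors polynomial in $d$ and $\log n$, and we do not claim that the powers of either are optimal. The three rows of the table are thus separated for very steep losses. When $D$ is polynomial in $n$, the gain of Theorem~\ref{thm:main} over~\cite{Li26} is only in the exponent of $d$. The worst case of history-dependent selection for $d\le2$ is not determined here. The lower bounds concern TS, and do not apply to algorithms that avoid the boundary.

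Because distinct hypotheses may carry the same loss, Theorem~\ref{thm:main} covers two further situations. The first is random tie-breaking that ignores the history: include the random seed in the hypothesis. The second is a finite action set $\mathcal X$ with convex hull $K$, where the learner cannot move actions away from the boundary. Replacing each loss $g$ by $\max\{g,\min_{\mathcal X}g\}$ leaves the observations and the regret unchanged, and makes the selected best action in $\mathcal X$ a minimiser over $K$.

\appendix

\section{Proofs for Sections~\ref{sec:setting}, \ref{sec:structure} and~\ref{sec:count}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Samples $g_1,\dots,g_n\in\Omega$ and observations $y\in\{0,1\}^n$ determine actions $x_1,\dots,x_n$ through the selection rule. Let $P_t(g)=\prod_{i\le t}g(x_i)^{y_i}(1-g(x_i))^{1-y_i}$. Then $\BReg_n(\TS,\xi)=\sum_y\int F_\xi\,d\xi^{\otimes(n+1)}$, where
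\[
F_\xi(g_0,\dots,g_n,y)=\Big(\sum_t(g_0(x_t)-g_0^\star)\Big)P_n(g_0)\prod_{t=1}^n\frac{P_{t-1}(g_t)}{\int P_{t-1}\,d\xi}\ge0,
\]
and $F_\xi=0$ if a denominator vanishes. Let $g_0,g_1,\dots$ be independent with law $\xi$, and let $\xi^N$ be the empirical measure of the first $N$ of them. Keeping only tuples of distinct indices gives
\[
\E\,\BReg_n(\TS,\xi^N)\ge\frac{N(N-1)\cdots(N-n)}{N^{n+1}}\sum_y\E F_{\xi^N}(g_0,\dots,g_n,y).
\]
The strong law, applied conditionally on $g_0,\dots,g_n$, gives $\liminf_NF_{\xi^N}\ge F_\xi$ almost surely. By Fatou's lemma, $\BReg_n(\TS,\xi)\le\liminf_N\E\,\BReg_n(\TS,\xi^N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
The variable $\phi_t(\mu_t-Y_t)$ is centred given $(\cH_t,f_t)$, and $\phi_t(Y_t-f(X_t))$ is centred given $(\cH_t,f_t,f)$. Each lies conditionally in an interval of length $|\phi_t|$. Let $\Sigma_T$ be the partial sum of either sequence. By Hoeffding's lemma, $\exp(4\nu\Sigma_T-2\nu^2\sum_{t\le T}\phi_t^2)$ is a supermartingale in the corresponding filtration. By Ville's inequality, with probability at least $1-e^{-u}$,
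\[
\Sigma_T\le\frac\nu2\sum_{t\le T}\phi_t^2+\frac u{4\nu}\qquad\text{for all }T\le n.
\]
Add the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Write $p$, $q$ and $M$ for $p_{g,v}$, $q_{g,v}$ and $M_{g,v}$, and regard the link as a function of $p\in\R$. It equals $v$ at $0$ and $1$, and is at most $v-\eps$ at $\lambda$. Put
\[
\psi(p)=\min\Big\{\frac p\lambda,\ \frac{1-p}{1-\lambda}\Big\}.
\]
By convexity, $v-\ell$ has the sign of $\psi$ and $|v-\ell|\ge\eps|\psi|$ on all of $\R$. Also $|\psi(p)|\ge\dist(p,\{0,1\})$.

(i) It suffices to show that $q$ and $M$ have the sign of $\psi$ wherever they are non-zero, and that their clipped values are at most $2|\psi|$ in absolute value. The signs are clear. With $\rho=\dist(p,\{0,1\})$ we have $|[q]|\le\min\{1,\rho(1+\rho)\}\le2\rho\le2|\psi|$. If $M\ne0$, then $p\le1/2$. In that case $\psi$ is the minimum of $M$ and a number that is at least $1/2$, so $|[M]|\le2|\psi|$.

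(ii) On $K$ we have $|v-g|\le1$, so $|\psi|\le1/\eps\le n$. This gives $|q|\le n(n+1)$ and $M\ge-n$. Since the link is $1$-Lipschitz, $\ip{x_g}\theta-a\ge\eps$. Hence
\[
\frac{p(x)}\lambda=1+\frac{\ip{x-x_g}\theta}{\ip{x_g}\theta-a}\le1+nD.
\]
Finally $M(x_g)=1$ because $\lambda\le1/2$.

(iii) In the coordinate $p$, the inequality $|v-\ell|\ge\eps\,\dist(p,\{0,1\})$ places the solutions of $\ell=v'$ in $[-1/(8h),0]$ and $[1,1+1/(8h)]$. They are at most $9/8$ apart, and $p(x)$ is at distance more than $1/(8h)$ from both. So $\dist(p_{g,v'}(x),\{0,1\})\ge1/(9h)$. Now use $|y(1-y)|\ge\frac12\dist(y,\{0,1\})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Colour the indices in increasing order with $\lfloor B\rfloor+1$ colours. Give $i$ a colour for which the sum of $[W_{ij}]^2$ over the earlier indices $j$ of that colour is less than $1$. Such a colour exists, and none of the terms in its sum is affected by clipping.

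Restrict $W$ to one colour class, of size $N'$, and let $z_1,\dots,z_{N'}\in\R^{N'}$ be the columns of the restriction. Put $\Sigma_i=\mathrm{Id}+\sum_{j<i}z_jz_j^\top$. Then $e_i^\top\Sigma_ie_i\le2$, so Cauchy--Schwarz gives
\[
\Lambda^2\le\ip{e_i}{z_i}^2\le2z_i^\top\Sigma_i^{-1}z_i.
\]
Consequently $\det\Sigma_{i+1}\ge(1+\Lambda^2/2)\det\Sigma_i\ge\Lambda\det\Sigma_i$. At most $r$ eigenvalues of $\Sigma_{N'+1}$ differ from $1$, and each is at most $1+N^2Q^2$. Thus $\Lambda^{N'}\le(1+N^2Q^2)^r$. Take logarithms and sum over the colours.
\end{proof}

\section{Proof of Proposition~\ref{prop:hist}}\label{app:b}

We use the following consequence of~\cite[Theorem~3.4 and Lemma~7.2(c)]{Li26}. For $n\ge2$ there is $\beta\le Ch^8\log n$ with this property. Let $(G,X)$ be a finitely-valued random pair with $G\in\Fblr$ and $G(X)\le G^\star+\rho$, and let $X'$ be an independent copy of $X$. Then
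\begin{equation}\label{eq:li}
\E[G(X')-G^\star]\le\frac1n+\rho(1+\sqrt\beta)+\sqrt{\beta\,\E\operatorname{Var}(G(X')\mid X')}.
\end{equation}

For a hypothesis $g$, let $[a_g,b_g]\subseteq[-D,D]$ be the set of minimisers of its link. Let $\theta'_g$ be a nearest point to $\theta_g$ in a $1/(nD)$-net of the sphere with at most $(1+2nD)^d$ elements. Define the label
\[
\kappa(g)=\big(\theta'_g,\lfloor na_g\rfloor,\lfloor nb_g\rfloor\big).
\]
It takes at most $(2+2nD)^{d+2}$ values. Unlike the label in~\cite{Li26}, it does not refer to the selection. If $\kappa(g)=\kappa(g')$ and $x$ is any minimiser of $g'$, then $\ip x{\theta_g}$ is within $3/n$ of $[a_g,b_g]$. Hence $g(x)\le g^\star+3/n$.

Following~\cite[Lemma~7.4]{Li26}, put $\tilde g(x)=\min_{y\in K}\big(g(y)+|\ip{x-y}{\theta'_g}|\big)$. This is a member of $\Fblr$ with direction $\theta'_g$, and $\max\{g^\star,g-1/n\}\le\tilde g\le g$.

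Condition on $\cH_t$, and let $\kappa=\kappa(f)$, $G=\E[\tilde f\mid\kappa]$, $F=\E[f\mid\kappa]$ and $X=x_{f,t}$. The functions averaged in $G$ have a common direction, so $G\in\Fblr$. Also $\norm{G-F}_\infty\le1/n$ and
\[
\E[f^\star\mid\kappa]\le G^\star\le G(X)\le\E[f^\star\mid\kappa]+3/n.
\]
The action $X_t$ is an independent copy of $X$, and the conditional regret of the round is at most $\E[G(X_t)-G^\star]+4/n$. Apply~\eqref{eq:li} with $\rho=3/n$, and replace $G$ by $F$ using the triangle inequality in $L^2$. The conditional regret is then at most
\[
\frac{8+4\sqrt\beta}n+\sqrt{\beta\,\E\operatorname{Var}(F(X_t)\mid X_t)}.
\]
By Pinsker's inequality, the expected variance is at most half the conditional mutual information between $\kappa$ and $(f_t,Y_t)$. The chain rule and Cauchy--Schwarz now give
\[
\BReg_n(\TS,\xi)\le8+4\sqrt\beta+\sqrt{\tfrac12\beta n(d+2)\log(2+2nD)},
\]
which is the claimed bound. \qed

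\end{document}
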